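\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\toD}{\overset{d}{\to}}
\newcommand{\hth}{\widehat\theta}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eig}{eig}

\title{Global Minimum Density Power Divergence Estimators for Discretely Observed Processes: Sharp Conditions for Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For independent increment processes and stationary mixing Markov processes, Hore and Ghosh showed that the minimum density power divergence estimating equation has an asymptotically normal root. The objective is not convex, so this root need not be the estimator. We prove asymptotic normality of the global minimizer without stationarity, mixing, the Markov property or third derivatives, and at arbitrary matrix rates. In a correct model with bounded densities, the identifiability condition is that the accumulated divergence outgrow the logarithm of the normalized distance from the truth. This order is sharp. For a single family of distributions with a linear predictor, the condition holds automatically on a compact parameter space once the leverage tends to zero almost surely. Convergence in probability is not enough, although it suffices for Gaussian maximum likelihood. For independent increments from such a family we obtain necessary and sufficient design conditions. In the Poisson process example of Hore and Ghosh, the estimator with tuning parameter $\alpha\in(0,1]$ is asymptotically normal exactly when $\alpha\le1/2$.

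\medskip\noindent
\textbf{\textit{Keywords --}} Density Power Divergence; Global Minimizer; Leverage; Martingale; Nonstationary Process; Robust Estimation.
\end{abstract}

\section{Introduction}

Suppose that a process $\{X(t)\}_{t\ge0}$ is recorded at times $0=t_0<t_1<\dots<t_n$, and that a parametric model describes each observation given the earlier ones. A few outliers can ruin the maximum likelihood estimator (MLE). The minimum density power divergence estimator (MDPDE) of \citet{BHHJ} limits their effect by replacing the logarithm of the density with a power $\alpha>0$.

\citet{HG} developed this estimator for independent increment processes (IIPs) and Markov processes (MPs). Their Theorem 3.1 gives a consistent sequence of roots of the estimating equation for which
\[
\Omega_n^{-1/2}\Psi_n\sqrt n\,(\hth_n-\theta_g)\toD \mathcal N_p(0,I).
\]
Here $\theta_g$ is the best fitting parameter, $\Psi_n$ is the expected Hessian of the objective, and $\Omega_n/n$ is the variance of its gradient. The theorem uses three derivatives and, in Assumption (A4), a positive lower bound on the eigenvalues of $\Psi_n$. For MPs it also uses stationarity, geometric decay of certain covariances, strong mixing at rate $n^{-5}$ and twelfth moments. We weaken these hypotheses and obtain the conclusion for the estimator itself.

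\subsection{Motivation: Roots, Minimizers and Rates}

The MDPDE is defined as a global minimizer. In the usual models each observation contributes a bounded amount to the objective. This makes the estimator robust, but it also lets a distant parameter value discard very informative observations at little cost. In Section \ref{sec:sharp} we give a correctly specified Gaussian model in which the MLE and a root are both $\sqrt n$-asymptotically normal, while the MDPDE is inconsistent.

The $\sqrt n$ scale is also restrictive. \citet{HG} illustrate their method with a Poisson process and a Brownian motion whose mean functions are proportional to $\sqrt t$. In both, the smallest eigenvalue of $\Psi_n$ tends to zero, so their theorem does not apply. We will see that its conclusion holds for the Brownian motion and can fail for the Poisson process.

\subsection{Literature Survey}

The result of \citet{HG} extends that of \citet{GB} for independent non-homogeneous data, which also concerns roots. For global minimizers, a recent result is Theorem 2 of \citet{LS} on conditionally heteroscedastic time series. It assumes stationarity, ergodicity, a compact parameter space and two derivatives. \citet{Barick} studies the MDPDE for multidimensional diffusions, and \citet{Jana} study its breakdown point for independent data. For the different class of $\rho$-estimators, \citet{BC} and \citet{Lec} give finite-sample risk bounds in regression and under dependence.

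For least squares with a fixed design, divergence of the smallest eigenvalue and vanishing leverage are the classical conditions for consistency and normality \citep{Eicker,Huber}. \citet{LW} treat designs that depend on the past. For non-convex losses, the closest work we know is \citet{JN}. They prove boundedness in probability of M-estimators in time series regression under a condition on the frequency of small regressors. We need no such condition, and the proportion of zero regressors may tend to one.

Several of our tools are standard. The local expansion is a martingale form of stochastic differentiability \citep{Pollard,Nishiyama}. Comparing a separation function with a logarithm over successive shells goes back to \citet{IH}; see \citet{Yoshida} for quasi-likelihoods. Our counterexamples use the bisection device from the online learning of thresholds \citep{Littlestone}. \citet{CQRZ} find a related obstruction for self-normalized martingales in dimensions above one.

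\subsection{Our Contributions}

Theorem \ref{thm:main} treats general dependent processes and possibly misspecified models. Its local part recovers the theorem of \citet{HG} when $\Psi_n$, $\Omega_n$ and $\Omega_n^{-1}$ are bounded. Its global part covers every MDPDE and, in correct models with bounded densities, also bounds the effect of arbitrary outliers.

For a single family of distributions with a linear predictor, we then determine what the passage from a root to the global minimizer requires.
\begin{itemize}
\item For IIPs it requires nothing beyond the least squares conditions. The MDPDE is consistent whenever consistent estimation is possible. It is asymptotically linear and normal if and only if the leverage tends to zero (Theorem \ref{thm:iip}). The assumptions of \citet{HG} for this class force the leverage to be $O(1/n)$.
\item For one trajectory of a Markov or more general process, with a compact parameter space and a tight normalized design, it suffices that the leverage tend to zero almost surely, however slowly (Theorem \ref{thm:mp}).
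\item If the leverage tends to zero only in probability, the conclusion can fail. A logarithmic rate restores it, and this rate is sharp for triangular arrays (Theorems \ref{thm:mp} and \ref{thm:sharp}).
\end{itemize}
Section \ref{sec:ex} settles the two examples mentioned above and treats nonstationary autoregressions. Proofs other than that of Theorem \ref{thm:main} are in the Appendices.

\section{The Minimum DPD Estimator for Stochastic Process Models}

For $\alpha>0$, the density power divergence (DPD) between two densities with respect to a $\sigma$-finite measure $\nu$ is
\[
d_\alpha(g,f)=\int\Big\{f^{1+\alpha}-\Big(1+\frac1\alpha\Big)f^\alpha g+\frac1\alpha g^{1+\alpha}\Big\}\,d\nu ,
\]
and $d_0$ is the Kullback--Leibler divergence. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Positive constants $c,C$ may change from line to line.

\subsection{Conditional Modeling and Estimation}

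Let $Y_i$ be the Euclidean observation made at time $t_i$, and let $\F_i$ be the history up to that time. A model is a family of densities $f_i(y;\theta)$, $\theta\in\Theta\subseteq\R^p$, which may depend measurably on $\F_{i-1}$. For an IIP, $Y_i=X(t_i)-X(t_{i-1})$ and $f_i$ is non-random. For an MP, $Y_i=X(t_i)$ and $f_i$ is a transition density. The objective function is
\[
H_n(\theta)=\frac1n\sum_{i=1}^nV_i(\theta),\qquad
V_i(\theta)=\int f_i^{1+\alpha}(y;\theta)\,d\nu(y)-\Big(1+\frac1\alpha\Big)f_i^\alpha(Y_i;\theta),
\]
with $V_i(\theta)=-\log f_i(Y_i;\theta)$ if $\alpha=0$.

We write $E_{i-1}$ for integration under the true conditional law of $Y_i$ given $\F_{i-1}$. The model is \emph{correct at} $\theta_0$ if this law has density $f_i(\cdot;\theta_0)$ for every $i$. We keep $p$, $\alpha$ and $\Theta$ fixed. The observations, filtration and densities may change with $n$, forming a triangular array. If they do not, we speak of a \emph{single trajectory}.

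\subsection{A Single Family of Distributions with a Linear Predictor}\label{sec:sf}

Our special cases use a fixed family
\[
f(y;\lambda)=f_0(y-\mu;\eta),\qquad \lambda=(\mu,\eta)\in\Lambda=\R^d\times\Xi ,
\]
where $\Xi$ is compact and convex and $\nu$ is Lebesgue measure. Either component of $\lambda$ may be absent. If $\mu$ is absent, $\nu$ is arbitrary. We take $\alpha>0$ and assume the following.
\begin{itemize}
\item[(F1)] The densities are positive. The map $\lambda\mapsto f^{1/2}(\cdot;\lambda)\in L^2(\nu)$ is one-to-one and continuously differentiable on a neighborhood of $\Lambda$, with nonsingular Fisher information.
\item[(F2)] For $\lambda\in\Lambda$, the function $f^\alpha(y;\lambda)$ and its $\lambda$-gradient are bounded. The gradient is uniformly continuous in $\lambda$, uniformly in $y$.
\end{itemize}
These conditions hold for the normal, logistic and Student location-scale families and for the Poisson family, when the scale or the Poisson mean ranges over a compact interval in $(0,\infty)$.

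\begin{definition}[Single family model]
A single family model has a closed parameter space $\Theta$ and densities $f_i(y;\theta)=f(y;a_i+Z_i\theta)$, where $f$ satisfies (F1)--(F2). The vector $a_i$ and the matrix $Z_i$ are $\F_{i-1}$-measurable, and $a_i+Z_i\Theta\subseteq\Lambda$. The model is correct at an interior point $\theta_0$ of $\Theta$.
\end{definition}

Write $V_i(\theta)=\rho(Y_i;a_i+Z_i\theta)$, $\psi=\nabla_\lambda\rho$, $\dot f=\nabla_\lambda f$ and $\lambda_i=a_i+Z_i\theta_0$. Put
\begin{gather*}
J(\lambda)=(1+\alpha)\int f^{\alpha-1}\dot f\dot f^Td\nu,\qquad K(\lambda)=\int\psi\psi^Tf\,d\nu,\\
\Psi_n=\frac1n\sum_{i=1}^nZ_i^TJ(\lambda_i)Z_i,\qquad \Omega_n=\frac1n\sum_{i=1}^nZ_i^TK(\lambda_i)Z_i .
\end{gather*}
The design enters our conditions through its Gram matrix and its \emph{leverage},
\[
\Sigma_n=\sum_{i=1}^nZ_i^TZ_i,\qquad h_n=\max_{i\le n}\|Z_i\Sigma_n^{-1/2}\|^2 .
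\]
We set $h_n=1$ when $\Sigma_n$ is singular.

\section{Asymptotic Results}

\subsection{A General Formulation: Main Theorem and Assumptions}

We return to a general model. Let $\theta_g$ be an interior point of $\Theta$. Suppose that each $V_i$ is continuous and almost surely differentiable at $\theta_g$. Choose non-random numbers $c_n>0$ and symmetric positive definite matrices $B_n$ with $\|B_n^{-1}\|\to0$. The classical choice is $c_n=1$ and $B_n=\sqrt n\,I$.

Let $U_n=B_n(\Theta-\theta_g)$ and $U_n(R)=\{u\in U_n:|u|\le R\}$. For $u\in U_n$ define
\begin{align*}
\Delta_{ni}(u)&=c_n\{V_i(\theta_g+B_n^{-1}u)-V_i(\theta_g)\},& s_{ni}&=\nabla\Delta_{ni}(0),\\
m_{ni}(u)&=\Delta_{ni}(u)-E_{i-1}\Delta_{ni}(u),& r_{ni}(u)&=\Delta_{ni}(u)-u^Ts_{ni}.
\end{align*}
We assume that $\Delta_{ni}(u)$ and $s_{ni}$ are conditionally integrable. With sums over $i\le n$, put
\begin{gather*}
\Delta_n=\sum\Delta_{ni},\qquad A_n=\sum E_{i-1}\Delta_{ni},\qquad M_n=\sum m_{ni},\qquad W_n=\sum(m_{ni}^2+E_{i-1}m_{ni}^2),\\
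S_n=\sum s_{ni},\qquad \Gamma_n=\sum E_{i-1}s_{ni}s_{ni}^T .
\end{gather*}
By an \emph{MDPDE} we mean any measurable $\hth_n\in\Theta$ such that $nc_n\{H_n(\hth_n)-\inf_\Theta H_n\}\toP0$. This includes all exact global minimizers. In single family models we always take $\theta_g=\theta_0$ and $c_n=1$.

\begin{theorem}[Main Result]\label{thm:main}
Let $\alpha\ge0$, and let Assumptions (L1)--(L2) below hold, with matrices $J_n$.
\begin{enumerate}
\item There is a sequence $\hth_n$ which is a local minimizer of $H_n$ with probability tending to one, and for which
\begin{equation}\label{eq:exp}
J_nB_n(\hth_n-\theta_g)=-S_n+o_P(1).
\end{equation}
\item Under (G1)--(G2), $H_n$ attains its infimum with probability tending to one, and every MDPDE satisfies \eqref{eq:exp}.
\item Every sequence satisfying \eqref{eq:exp} is consistent. Under (L3) it also satisfies
\[
\Gamma_n^{-1/2}J_nB_n(\hth_n-\theta_g)\toD\mathcal N_p(0,I).
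\]
\item Assume (G1) and (G2)(b). Recompute any $k_n$ of the terms $V_i$ from arbitrarily altered data, and let $\widetilde\theta_n$ minimize the altered objective. Then, with $f_i$ evaluated along the unaltered process,
\[
\sum_{i=1}^nd_\alpha\big(f_i(\cdot;\theta_g),f_i(\cdot;\widetilde\theta_n)\big)=O_P(1+k_n).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Local Assumptions:}
\begin{itemize}
\item[(L1)] For each $R$, the Lipschitz constants $\ell_{ni}$ of $r_{ni}-E_{i-1}r_{ni}$ on $U_n(R)$ satisfy $\sum E_{i-1}(\ell_{ni}\wedge\ell_{ni}^2)\toP0$.
\item[(L2)] There are random symmetric matrices $J_n$, positive definite with probability tending to one, such that $S_n$, $J_n$ and $J_n^{-1}$ are $O_P(1)$ and, for each $R$,
\[
\sup_{u\in U_n(R)}\Big|\sum E_{i-1}r_{ni}(u)-\tfrac12u^TJ_nu\Big|\toP0 .
\]
\item[(L3)] We have $E_{i-1}s_{ni}=0$ and $\sum E_{i-1}|s_{ni}|^21\{|s_{ni}|>\epsilon\}\toP0$ for every $\epsilon>0$. Also $\Gamma_n\toP\Gamma$, where $\Gamma$ is positive definite. The limit may be random for a single trajectory, and is non-random otherwise.
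\end{itemize}

For random functions $F_n,F_n'$ on $U_n$, write $F_n\gg F_n'$ if for every constant $C$,
\[
\lim_{R\to\infty}\limsup_{n\to\infty}P\big(F_n(u)\le CF_n'(u)\text{ for some }u\in U_n\text{ with }|u|\ge R\big)=0 .
\]

\noindent\textbf{Global Assumptions:}
\begin{itemize}
\item[(G1)] The set $\Theta$ is closed. For some $\kappa\ge0$, the Lipschitz constants $L_{ni}(R)$ of $m_{ni}$ on $U_n(R)$ satisfy $\sup_{R\ge1}R^{-2\kappa}\sum E_{i-1}L_{ni}(R)^2=O_P(1)$.
\item[(G2)] At least one of the following holds.
\begin{itemize}
\item[(a)] $A_n(u)\gg\{(1+W_n(u))\log|u|\}^{1/2}$.
\item[(b)] The model is correct at $\theta_g$, $\alpha>0$, $c_n=1$, the densities are bounded by one constant for all histories, and $A_n(u)\gg\log|u|$.
\end{itemize}
\end{itemize}

In case (b), $A_n(u)$ is the sum of the divergences between the true conditional densities and those at $\theta_g+B_n^{-1}u$. Thus (G2)(b) is an identifiability condition along the observed path. For an MP, altering $k$ observations changes at most $2k$ terms, so Part 4 covers additive outliers. The next result compares our local assumptions with the earlier ones.

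\begin{proposition}\label{prop:old}
Assume (A1)--(A4) of \citet{HG}, together with their (I1)--(I2) or (M1)--(M2). In the latter case take the covariance decay constants to be less than one, as their law of large numbers requires. If their matrices $\Psi_n$ and $\Omega_n$ are bounded, then (L1)--(L2) hold with $c_n=1$, $B_n=\sqrt n\,I$ and $J_n=\Psi_n$.
\end{proposition}

Their remaining assumption, (I3) or (M3), supplies a central limit theorem for $\Omega_n^{-1/2}S_n$. When $\Omega_n^{-1}$ is also bounded, their theorem therefore follows from \eqref{eq:exp}, including in the misspecified case.

\subsection{Proof of Theorem \ref{thm:main}}

We use two lemmas, proved in Appendix \ref{app:lem}. The first collects standard martingale bounds.

\begin{lemma}\label{lem:mart}
\begin{itemize}
\item[(i)] If $b_i\ge0$ are adapted, then $P(\sum b_i>t,\ \sum E_{i-1}b_i\le s)\le s/t$ for $s,t>0$.
\item[(ii)] If $\xi_i$ are adapted and $E_{i-1}\xi_i=0$, then for $t,v>0$,
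\[
P\Big(\Big|\sum\xi_i\Big|\ge t,\ \sum(\xi_i^2+E_{i-1}\xi_i^2)\le v\Big)\le2e^{-t^2/(2v)} .
\]
\item[(iii)] Let $T\subset\R^p$ lie in a ball of radius $\delta$, and let $u_0\in T$. Let $\xi_i(u)$ be as in (ii) for each $u\in T$, with Lipschitz constants $L_i$ on $T$. Then for $v>0$ and $x\ge1$,
\[
P\Big(\sup_{u\in T}\Big|\sum\{\xi_i(u)-\xi_i(u_0)\}\Big|>C_p\delta\sqrt{vx},\ \sum(L_i^2+E_{i-1}L_i^2)\le v\Big)\le e^{-x}.
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:var}
If $\alpha>0$ and the densities $f,g$ are bounded by $M$, then $\int(f^\alpha-g^\alpha)^2g\,d\nu\le C_\alpha M^\alpha d_\alpha(g,f)$.
\end{lemma}

\noindent\textbf{Proof of Part 1 (Local Expansion):}
Fix $R$ and put $\bar r_{ni}=r_{ni}-E_{i-1}r_{ni}$. Write $\bar r_{ni}=\xi_i'+\xi_i''$, where $\xi_i'$ and $\xi_i''$ are the conditionally centered versions of $\bar r_{ni}1\{\ell_{ni}\le1\}$ and $\bar r_{ni}1\{\ell_{ni}>1\}$. Both vanish at $u=0$. By (L1) and Lemma \ref{lem:mart}(i),
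\[
\sup_{U_n(R)}\Big|\sum\xi_i''\Big|\le R\sum\big(\ell_{ni}1\{\ell_{ni}>1\}+E_{i-1}\ell_{ni}1\{\ell_{ni}>1\}\big)\toP0 .
\]
The Lipschitz constant $L_i$ of $\xi_i'$ satisfies $E_{i-1}L_i^2\le4E_{i-1}\ell_{ni}^21\{\ell_{ni}\le1\}$. Hence $\sum(L_i^2+E_{i-1}L_i^2)\toP0$, and Lemma \ref{lem:mart}(iii) gives $\sup_{U_n(R)}|\sum\xi_i'|\toP0$. With (L2), this yields
\begin{equation}\label{eq:quad}
\sup_{u\in U_n(R)}\big|\Delta_n(u)-u^TS_n-\tfrac12u^TJ_nu\big|\toP0\qquad\text{for every }R.
\end{equation}

Let $u_n^*=-J_n^{-1}S_n=O_P(1)$, and note that $U_n$ eventually contains any fixed ball. For every $O_P(1)$ sequence $u_n\in U_n$, \eqref{eq:quad} gives
\[
\Delta_n(u_n)-\Delta_n(u_n^*)=\tfrac12(u_n-u_n^*)^TJ_n(u_n-u_n^*)+o_P(1).
\]
Since $J_n^{-1}=O_P(1)$, we conclude that
\begin{equation}\label{eq:argmin}
u_n=O_P(1)\ \text{ and }\ \Delta_n(u_n)\le\Delta_n(u_n^*)+o_P(1)\quad\Longrightarrow\quad u_n-u_n^*\toP0 .
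\end{equation}
Take for $u_n$ a measurable minimizer of $\Delta_n$ on the closed unit ball around $u_n^*$. By \eqref{eq:argmin} it is interior to that ball with probability tending to one. As $J_n=O_P(1)$, the point $\theta_g+B_n^{-1}u_n$ satisfies \eqref{eq:exp}.

\medskip\noindent\textbf{Proof of Part 2 (Global Minimizers):}
We prove that
\begin{equation}\label{eq:far}
\lim_{R\to\infty}\liminf_{n\to\infty}P\big(\Delta_n(u)\ge\tfrac14A_n(u)\ge1\text{ for all }u\in U_n\text{ with }|u|\ge R\big)=1 .
\end{equation}
On this event the infimum is attained in the compact set $U_n(R)$, because $\Delta_n(0)=0$. It also follows that $B_n(\hth_n-\theta_g)=O_P(1)$ for every MDPDE, and then \eqref{eq:argmin} gives \eqref{eq:exp}.

Fix $\epsilon>0$. Choose $K_0\ge1$ such that, for large $n$, the supremum in (G1) is at most $K_0$ with probability at least $1-\epsilon$. We work on this event. The constants below may depend on $K_0$, but not on $n$ or $j$.

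For $j\ge2$ put $v_j=K_02^{1+j+2\kappa j}$. By Lemma \ref{lem:mart}(i), outside an event of probability at most $2^{-j}$,
\begin{equation}\label{eq:vj}
\sum_i\{L_{ni}(2^j)^2+E_{i-1}L_{ni}(2^j)^2\}\le v_j .
\end{equation}
Let $N_j\subseteq U_n(2^j)$ be a $v_j^{-1/2}$-net with at most $e^{K_1j}$ points, and put $x_j=(K_1+1)j$. For $u\in U_n(2^j)$, let $u'$ denote a nearest point of $N_j$. Lemma \ref{lem:mart}(iii) and a union bound show that, outside a further event of probability at most $e^{-j}$,
\begin{equation}\label{eq:osc}
|M_n(u)-M_n(u')|\le C\sqrt{x_j}\qquad\text{for all }u\in U_n(2^j).
\end{equation}
Put $Q_n=\sum E_{i-1}m_{ni}^2$. Minkowski's inequality and \eqref{eq:vj} give
\begin{equation}\label{eq:mink}
W_n(u')^{1/2}\le W_n(u)^{1/2}+1,\qquad Q_n(u')^{1/2}\le Q_n(u)^{1/2}+1 .
\end{equation}

\emph{Case (a).} By \eqref{eq:vj}, $W_n(u')\le4^jv_j$. So $1+W_n(u')$ lies in one of at most $Cj$ intervals $[2^{l-1},2^l)$. Apply Lemma \ref{lem:mart}(ii) with $v=2^l$ and $t=(2^{l+1}x_j)^{1/2}$. Outside an event of probability at most $Cje^{-j}$,
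\[
|M_n(u')|\le2\{x_j(1+W_n(u'))\}^{1/2}\qquad\text{for all }u'\in N_j .
\]
By \eqref{eq:osc} and \eqref{eq:mink}, there is a constant $K_2\ge1$ such that
\[
|M_n(u)|\le K_2\{(1+W_n(u))\log|u|\}^{1/2}\qquad\text{for }2^{j-1}\le|u|\le2^j .
\]

\emph{Case (b).} The $V_i$ are uniformly bounded. By this and Lemma \ref{lem:var}, there is $C_1$ such that $|m_{ni}|\le C_1$ and $Q_n\le C_1A_n$. Put $\tau=1/(4C_1)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the variables $\exp\{\pm\tau M_n(u')-\tau^2Q_n(u')\}$ have mean at most one. Outside an event of probability at most $2e^{-j}$, we therefore have
\[
|M_n(u')|\le\tau Q_n(u')+x_j/\tau\qquad\text{for all }u'\in N_j .
\]
By \eqref{eq:mink}, $Q_n(u')\le2C_1A_n(u)+2$. With \eqref{eq:osc}, this gives a constant $K_2\ge1$ such that
\[
|M_n(u)|\le\tfrac12A_n(u)+K_2\log|u|\qquad\text{for }2^{j-1}\le|u|\le2^j .
\]

In either case, choose $j_0\ge2$ so that the exceptional probabilities for $j\ge j_0$ sum to at most $\epsilon$. Apply (G2) with the constant $4K_2$. For all sufficiently large $R\ge2^{j_0}$ and then large $n$, with probability at least $1-3\epsilon$, we have $|M_n(u)|\le\frac34A_n(u)$ and $A_n(u)\ge4$ whenever $|u|\ge R$. Since $\Delta_n=A_n+M_n$, this proves \eqref{eq:far}.

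\medskip\noindent\textbf{Proof of Part 3 (Asymptotic Normality):}
Consistency follows from $\|B_n^{-1}\|\to0$. We may assume that the $s_{ni}$ are square integrable, by stopping just before their accumulated conditional variance exceeds $n$. This changes $S_n$ with probability tending to zero.

Under (L3), the martingale central limit theorem \citep[Corollary 3.1 and the remarks after it]{HH} applies to every linear combination of the coordinates of $S_n$. Thus $S_n\toD\Gamma^{1/2}N$, where $N$ is standard normal and independent of $\Gamma$. For a single trajectory the convergence is stable. In both cases $\Gamma_n^{-1/2}S_n\toD N$, and the claim follows from \eqref{eq:exp}.

\medskip\noindent\textbf{Proof of Part 4 (Outliers):}
The alteration changes $nH_n$ by at most $Ck_n$, uniformly in $\theta$. So $\widetilde u=B_n(\widetilde\theta_n-\theta_g)$ satisfies $\Delta_n(\widetilde u)\le Ck_n$. On the event in \eqref{eq:far}, either $A_n(\widetilde u)\le4Ck_n$ or $|\widetilde u|\le R$. Since $A_n\ge0$, (L2) gives
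\[
A_n(u)\le A_n(u)+A_n(-u)=u^TJ_nu+o_P(1)=O_P(1)
\]
uniformly on $|u|\le R$. Hence $A_n(\widetilde u)=O_P(1+k_n)$. \hfill$\square$

\subsection{Special Case I: Single Family of Distributions in IIP}

For a non-random design we can remove the logarithmic condition altogether, even when $\Theta$ is unbounded.

\begin{theorem}[Necessary and Sufficient Conditions for IIPs]\label{thm:iip}
Consider a single trajectory from a single family model with non-random $a_i$ and $Z_i$, and let $\hth_n$ be any MDPDE.
\begin{enumerate}
\item If $\eig_{\min}(\Sigma_n)\to\infty$, then $\hth_n\toP\theta_0$. Otherwise there is $\theta_1\ne\theta_0$ in $\Theta$ such that no estimator is consistent at both $\theta_0$ and $\theta_1$.
\item Suppose that $\Sigma_n$ is eventually nonsingular. The two statements
\begin{align}
\Omega_n^{-1/2}\Psi_n\sqrt n\,(\hth_n-\theta_0)&=-(n\Omega_n)^{-1/2}\sum_{i=1}^nZ_i^T\psi(Y_i;\lambda_i)+o_P(1),\label{eq:lin}\\
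\Omega_n^{-1/2}\Psi_n\sqrt n\,(\hth_n-\theta_0)&\toD\mathcal N_p(0,I)\label{eq:norm}
\end{align}
hold together if and only if $h_n\to0$.
\end{enumerate}
\end{theorem}

In this setting, Assumptions (SF2) and (A4) of \citet{HG} make the $Z_i$ bounded and $\eig_{\min}(\Sigma_n)$ of order $n$. They therefore require $h_n=O(1/n)$.

\subsection{Special Case II: Markov and More General Dependent Processes}

Now let $Z_i$ depend on the past in any way. In place of stationarity and mixing we use a tightness condition.
\begin{itemize}
\item[(T)] There are non-random symmetric positive definite $B_n$ with $\|B_n^{-1}\|\to0$ such that $B_n^{-1}\Sigma_nB_n^{-1}$ and its inverse are $O_P(1)$.
\end{itemize}

\begin{theorem}[Vanishing Leverage Suffices]\label{thm:mp}
Consider a single family model with compact $\Theta$ that satisfies (T). Assume either that
\begin{itemize}
\item[(i)] the data form a single trajectory and $h_n\to0$ almost surely, or that
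\item[(ii)] $h_n\log\|B_n\|\toP0$.
\end{itemize}
Then (L1), (L2), (G1) and (G2)(b) hold with $J_n=nB_n^{-1}\Psi_nB_n^{-1}$. In particular, every MDPDE satisfies \eqref{eq:exp}. If $\Gamma_n=nB_n^{-1}\Omega_nB_n^{-1}$ converges as in (L3), then every MDPDE has the normal limit in Theorem \ref{thm:main}, and
\[
n(\hth_n-\theta_0)^T\Psi_n\Omega_n^{-1}\Psi_n(\hth_n-\theta_0)\toD\chi^2_p .
\]
\end{theorem}

Case (i) needs no rate for the following reason. When the leverage stays small, each doubling of the information in a direction takes many observations. A parameter at normalized distance $|u|$ from the truth has been detectably wrong for a number of doublings of order $\log|u|$. It has therefore incurred the bounded loss many more than $\log|u|$ times.

\subsection{Sharpness of the Conditions}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Fix $\alpha>0$. Consider the model $Y_i\mid\F_{i-1}\sim\mathcal N(Z_i\theta,1)$ with $\Theta=[-1,1]^2$ and $\theta_0=0$. There are two designs for which $B_n^{-1}\Sigma_nB_n^{-1}\toP I$ and $h_n\toP0$, the MLE and a local minimizer of $H_n$ are asymptotically normal at rate $B_n$, and the following hold.
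\begin{itemize}
\item[(a)] The first design is a single trajectory. Along a subsequence, every MDPDE satisfies $|B_n\hth_n|\toP\infty$.
\item[(b)] The second is a triangular array with $B_n=\sqrt n\,I$, $h_n\le C/\log n$ and $A_n(u)\ge c\log|u|$ for $|u|\ge2$. Every MDPDE satisfies $P(|\hth_n|\ge c)\to1$.
\end{itemize}
\end{theorem}

By (a), almost sure convergence in Theorem \ref{thm:mp}(i) cannot be replaced by convergence in probability. By (b), it is not enough that $h_n\log\|B_n\|$ be bounded in (ii), or that $A_n(u)\ge c\log|u|$ for some $c>0$ in (G2)(b).

\section{Illustrations}\label{sec:ex}

We revisit the three examples of \citet{HG}. Throughout, $t_i=i$ and $\delta_i=\sqrt i-\sqrt{i-1}$.

\subsection{Poisson Process}

With intensity $\theta/(2\sqrt t)$, the increments are Poisson with means $\theta\delta_i\to0$. These means leave every compact subset of $(0,\infty)$, so we apply Theorem \ref{thm:main} directly. Put $\Psi_n^*=\sum EV_i''(\theta_0)$ and $\Omega_n^*=\sum\Var V_i'(\theta_0)$. Then $B_n=\Psi_n^*/\sqrt{\Omega_n^*}$ is the normalization of \citet{HG}.

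\begin{proposition}\label{prop:pois}
Let $0<\alpha\le1$, and let $\theta_0$ be interior to a compact interval $\Theta\subset(0,\infty)$. Take $c_n=\Psi_n^*/\Omega_n^*$. For every MDPDE, $B_n(\hth_n-\theta_0)$ converges in law. The limit is $\mathcal N(0,1)$ if $\alpha\le1/2$, and is not normal if $\alpha>1/2$. Moreover,
\[
B_n\asymp\begin{cases}
n^{1/4},&\alpha<1/2,\\
n^{1/4}(\log n)^{-1/2},&\alpha=1/2,\\
n^{(1-\alpha)/2},&1/2<\alpha<1,\\
\log n,&\alpha=1.
\end{cases}
\]
For $\alpha<1/2$, the asymptotic efficiency relative to the MLE is $(1-2\alpha)/(1-\alpha)^2$.
\end{proposition}

\subsection{Drifted Brownian Motion}

Let $X(t)=\theta_1\sqrt t+e^{\theta_2}W(t)$, where $W$ is a Wiener process, $\theta_1\in\R$ and $\theta_2$ lies in a compact interval. This is a single family model with $Z_i=\diag(\delta_i,1)$. Since $\sum_{i\le n}\delta_i^2\sim\frac14\log n$, we have $h_n\to0$. By Theorem \ref{thm:iip}, the MDPDE is asymptotically normal, with rates $\sqrt{\log n}$ and $\sqrt n$ for its two components.

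For the drift $\theta_1t^\beta$ with known $\beta>0$, the same theorem gives normality when $\beta\ge1/2$. When $\beta<1/2$, it shows that no consistent estimator exists.

\subsection{AR(1) Process}

Let $X_i=\theta_1+\theta_2X_{i-1}+e^{\theta_3}\varepsilon_i$, with $X_0=0$, independent standard normal errors, and $\theta$ interior to a compact box. The rows of $Z_i$ are $(1,X_{i-1},0)$ and $(0,0,1)$.

If $|\theta_2|<1$, the ergodic theorem verifies case (i) of Theorem \ref{thm:mp} with $B_n=\sqrt n\,I$. If $\theta_2=1$ and $\theta_1\ne0$, then $X_i/i\to\theta_1$ almost surely, and case (i) applies with $B_n=\diag(n^{1/2},n^{3/2},n^{1/2})$. In both cases $\Gamma_n$ has a non-random positive definite limit, so the MDPDE is asymptotically normal.

If $\theta_2=1$ and $\theta_1=0$, Donsker's theorem gives (T) with $B_n=\diag(n^{1/2},n,n^{1/2})$, and $h_n=O_P(1/n)$. Case (ii) yields \eqref{eq:exp} for the global minimizer. Here $\Gamma_n$ converges only in law, and we do not claim normality.

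\section{Conclusion}

The limit theory of the MDPDE extends from a root to the global minimizer, and from stationary mixing processes to general dependent ones. In single family models with fixed designs, the least squares conditions are exactly what is needed. For designs that react to the data, the mode of convergence of the leverage matters.

The dimension $p$ is fixed throughout, and for nonlinear predictors (G2) must be checked in the model at hand. The necessity in Theorem \ref{thm:iip} concerns \eqref{eq:lin} and \eqref{eq:norm} jointly. The examples in Theorem \ref{thm:sharp} have two parameters and depend on more than the last observation, so narrower classes may admit weaker conditions.

\appendix
\section{Proofs of Additional Theorems and Propositions}

In a single family model, put
\[
q_n(\theta)=\sum_{i=1}^n|Z_i(\theta-\theta_0)|^2,\qquad D_n(\theta)=\sum_{i=1}^n1\wedge|Z_i(\theta-\theta_0)|^2 .
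\]
Each term of $q_n$ is at most $h_nq_n$. Hence
\begin{equation}\label{eq:Dq}
D_n(\theta)\ge\frac{q_n(\theta)}{1\vee h_nq_n(\theta)}=q_n(\theta)\wedge h_n^{-1}.
\end{equation}
We need three more lemmas, which are proved in Appendix \ref{app:lem}.

\begin{lemma}\label{lem:fam}
Assume (F1)--(F2).
\begin{itemize}
\item[(i)] The functions $\rho$ and $\psi$ are bounded, $\psi$ is uniformly continuous in $\lambda$ uniformly in $y$, and $\int\psi f\,d\nu=0$. The eigenvalues of $J(\lambda)$ and $K(\lambda)$ are bounded away from $0$ and $\infty$.
\item[(ii)] If $\mu$ is present, the densities $f_0(\cdot;\eta)$ form a tight family, and $\sup_\eta f_0(y;\eta)\to0$ as $|y|\to\infty$.
\item[(iii)] For $\lambda,\lambda+w\in\Lambda$, the divergence $d_\alpha(f(\cdot;\lambda),f(\cdot;\lambda+w))$ equals $\frac12w^TJ(\lambda)w+o(|w|^2)$ as $w\to0$, uniformly in $\lambda$. It is at least $c_0(1\wedge|w|^2)$ for a constant $c_0>0$.
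\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:loc}
In a single family model, (T) and $h_n\toP0$ imply (L1), (L2), (G1) and the first two conditions of (L3), with $J_n=nB_n^{-1}\Psi_nB_n^{-1}$ and $\Gamma_n=nB_n^{-1}\Omega_nB_n^{-1}$.
\end{lemma}

\begin{lemma}\label{lem:fixed}
Consider a single family model with non-random $a_i,Z_i$. There are $c,C$, depending only on the family, $\alpha$ and $p$, such that for every $n$ and $r\ge1$, with probability at least $1-Ce^{-cr}$,
\[
n\{H_n(\theta)-H_n(\theta_0)\}\ge\tfrac12c_0\{D_n(\theta)-r\}\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\subsection{Proof of Proposition \ref{prop:old}}

Let $F_i$ be the sum of the envelopes of the third derivatives in (I1) or (M1), so that $\sum EF_i=O(n)$. On $U_n(R)$, the function $r_{ni}(u)-u^T\nabla^2V_i(\theta_g)u/(2n)$ has supremum and Lipschitz constant at most $C_Rn^{-3/2}F_i$. Put $T_i=\|\nabla^2V_i(\theta_g)-E_{i-1}\nabla^2V_i(\theta_g)\|$. Then
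\[
\ell_{ni}\le RT_i/n+C_Rn^{-3/2}(F_i+E_{i-1}F_i).
\]
The function $\phi(t)=t\wedge t^2$ satisfies $\phi(s+t)\le4\phi(s)+4\phi(t)$. So for every $N$,
\[
\sum E\phi(\ell_{ni})\le\frac{4R^2N^2}{n}+\frac{4R}{n}\sum ET_i1\{T_i>N\}+O(n^{-1/2}).
\]
The middle term tends to zero uniformly in $n$ as $N\to\infty$, by (I2) or by the bounded variances in (M2). This proves (L1).

For an IIP, $n^{-1}\sum E_{i-1}\nabla^2V_i(\theta_g)=\Psi_n$. For an MP, this average differs from $n^{-1}\sum\nabla^2V_i(\theta_g)$ by a martingale average with variance $O(1/n)$, and $n^{-1}\sum\nabla^2V_i(\theta_g)=\Psi_n+o_P(1)$ by (M2) and Chebyshev's inequality. Finally, $S_n$ has mean zero and variance $\Omega_n$, and (A4) bounds $\Psi_n^{-1}$. Thus (L2) holds. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:iip}}

By Lemma \ref{lem:fixed}, $D_n(\hth_n)=O_P(1)$.

\emph{Part 1.} Suppose that $\eig_{\min}(\Sigma_n)\to\infty$, and fix $\epsilon>0$. For each unit vector $e$ we have $\sum_i|Z_ie|^2=\infty$, so $\sum_{i\le n}1\wedge\epsilon^2|Z_ie|^2$ increases to infinity. These functions of $e$ are continuous, so Dini's argument makes the divergence uniform on the unit sphere. Since $D_n$ increases along rays from $\theta_0$, we get $\inf_{|\theta-\theta_0|\ge\epsilon}D_n(\theta)\to\infty$. Consistency follows.

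Otherwise, for some $C$ the nested compact sets $\{e:|e|=1,\ e^T\Sigma_ne\le C\}$ are nonempty. Take $e$ in their intersection, and $t>0$ with $\theta_1=\theta_0+te\in\Theta$. By (F1), translation invariance and compactness of $\Xi$, the map $\lambda\mapsto f^{1/2}(\cdot;\lambda)$ is Lipschitz. The squared Hellinger distances between the laws of $Y_i$ under $\theta_0$ and $\theta_1$ are therefore summable. The densities are positive, so Kakutani's theorem shows that the two laws of the whole sequence are equivalent. No estimator can converge in probability to different constants under them.

\emph{Part 2.} Let $h_n\to0$, and fix $m$ with $\Sigma_m$ nonsingular. For $n\ge m$ we have $e^T\Sigma_me\le mh_n\,e^T\Sigma_ne$, so $\eig_{\min}(\Sigma_n)\to\infty$. By Lemma \ref{lem:fam}(i), (T) holds with $B_n=(n\Omega_n)^{1/2}$. Lemma \ref{lem:loc} gives (L1)--(L3) with $\Gamma_n=I$. By \eqref{eq:Dq}, $q_n(\hth_n)=O_P(1)$, that is, $B_n(\hth_n-\theta_0)=O_P(1)$. Now \eqref{eq:argmin} gives \eqref{eq:exp}, which is \eqref{eq:lin}. Part 3 of Theorem \ref{thm:main} gives \eqref{eq:norm}.

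Conversely, \eqref{eq:lin} and \eqref{eq:norm} imply that $\sum_i\xi_{ni}\toD\mathcal N_p(0,I)$, where $\xi_{ni}=(n\Omega_n)^{-1/2}Z_i^T\psi(Y_i;\lambda_i)$. These vectors are independent, centered and uniformly bounded, and their covariances sum to $I$. Also $\max_iE|\xi_{ni}|^2\ge ch_n$.

If $h_n\not\to0$, then along a subsequence a fixed coordinate of some $\xi_{ni_n}$ has variance bounded below. Along a further subsequence this coordinate converges to a bounded nondegenerate law, and the same coordinate of the sum of the other terms converges in law. The convolution of the two limits is normal. This contradicts Cram\'er's theorem that every convolution factor of a normal law is normal or degenerate. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:mp}}

In both cases $h_n\toP0$, so Lemma \ref{lem:loc} applies. Write $\theta=\theta_0+B_n^{-1}u$. By Lemma \ref{lem:fam}(iii), $A_n(u)\ge c_0D_n(\theta)$. It remains to prove that $D_n\gg\log|u|$. By (T), there are variables $\zeta_n=O_P(1)$ such that $q_n(\theta)\ge|u|^2/\zeta_n$ for all $u$.

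In case (ii), \eqref{eq:Dq} gives $D_n\ge(|u|^2/\zeta_n)\wedge h_n^{-1}$. Since $|u|\le\|B_n\|\diam\Theta$, the claim follows.

In case (i), fix $\epsilon\in(0,1/2)$. There is an almost surely finite index $m$ such that $h_i\le\epsilon$ for all $i>m$. Put $b_i=|Z_i(\theta-\theta_0)|^2=q_i-q_{i-1}$. For $i>m$ we have $b_i\le\epsilon q_i$, and hence $b_i\le2\epsilon q_{i-1}$. Therefore
\[
\log\frac{q_i+1/\epsilon}{q_{i-1}+1/\epsilon}\le\frac{b_i}{q_{i-1}+1/\epsilon}\le2\epsilon\,(1\wedge b_i).
\]
We sum over $m<i\le n$. The telescoping is that of the log-determinant lemma of \citet{LW}, used here to get a lower bound. Simultaneously for all $n$ and $\theta$, we obtain
\[
D_n(\theta)\ge\frac1{2\epsilon}\log\frac{q_n(\theta)}{\zeta},\qquad\text{where }\ \zeta=\frac1\epsilon+\|\Sigma_m\|(\diam\Theta)^2 .
\]
For $n\le m$ this is trivial. The variable $\zeta$ is finite and does not depend on $n$ or $\theta$. On the event $\{\zeta\zeta_n\le R\}$ we thus have $D_n(\theta)\ge(2\epsilon)^{-1}\log|u|$ for all $|u|\ge R$. Since $\zeta\zeta_n=O_P(1)$ and $\epsilon$ is arbitrary, (G2)(b) holds.

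The remaining claims follow from Theorem \ref{thm:main}. The quadratic form in the statement equals $|\Gamma_n^{-1/2}J_nB_n(\hth_n-\theta_0)|^2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}

Under $\theta_0=0$ the $Y_i$ are independent standard normal variables. Put $w(y)=e^{-\alpha y^2/2}$. Then $n\{H_n(0)-H_n(\theta)\}$ is a fixed positive multiple of the \emph{gain}
\[
G_n(\theta)=\sum_{i=1}^n\{w(Y_i-Z_i\theta)-w(Y_i)\}.
\]
The $i$th term is at most $1\wedge C|Z_i\theta|$ in absolute value.

Once we have checked that $B_n^{-1}\Sigma_nB_n^{-1}\toP I$ and $h_n\toP0$, the martingale central limit theorem gives normality of the MLE. Lemma \ref{lem:loc} and Theorem \ref{thm:main} give it for a local minimizer.

\emph{Probes.} For $a\in(0,1)$ let $\gamma(y)=\min_{a/2\le b\le3a/2}\{w(|y|-b)-w(y)\}$. Since $|w''|\le\alpha$,
\[
\gamma(y)\ge\tfrac12a\alpha|y|w(y)-\tfrac98\alpha a^2 .
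\]
Fix $a$ so small that $\gamma_0=\frac12E\gamma(Y_1)>0$. A sequence of $N$ \emph{probes at scale} $\sigma\ge1$ consists of observations $Y_{(1)},\dots,Y_{(N)}$ with design rows
\[
Z_{(j)}=\sigma3^j(-\tau_{j-1},1),\qquad\tau_0=0,\qquad\tau_j=\tau_{j-1}+a3^{-j}\operatorname{sign}Y_{(j)} .
\]
These rows depend only on the past, and $\|Z_{(j)}\|\le2\sigma3^j$. The point $\theta^*=\sigma^{-1}(1,\tau_N)^T$ lies in $\Theta$, and
\[
Z_{(j)}\theta^*=a\Big(\operatorname{sign}Y_{(j)}+\sum_{l=j+1}^N3^{j-l}\operatorname{sign}Y_{(l)}\Big).
\]
This number has the sign of $Y_{(j)}$ and absolute value in $[a/2,3a/2]$. The probes therefore contribute at least $\sum_j\gamma(Y_{(j)})$ to the gain at $\theta^*$. This sum exceeds $\gamma_0N$ with probability tending to one as $N\to\infty$.

\emph{Part (a).} Divide the observations into consecutive steps $s=1,2,\dots$, the steps into epochs, and the epochs into blocks $k=2,3,\dots$. Block $k$ has $k$ epochs, containing $k^{2k},k^{2k-2},\dots,k^2$ steps in that order. Each of its steps has $2k$ observations.

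In a \emph{regular} step $s$ of block $k$, the rows alternate between $4^sk^{-1/2}(1,0)$ and $4^sk^{-1/2}(0,1)$. For $n\ge2$, let $B_n^2$ be the Gram matrix that results if all steps are regular. Its eigenvalues are of order $16^s$ when $n$ lies in step $s$.

At time zero, choose one epoch uniformly from each block, independently of everything else. If the chosen epoch consists of steps $s_0+1,\dots,s_0+N$, let the first observations of these steps be $N$ probes at scale $4^{s_0}$, and set their other rows to zero. All other epochs are regular. Any step $s$ of block $k$ then contributes at most $4\cdot16^s$ to $\sum\|Z_i\|^2$, and at most $2\sqrt k\,4^s$ to $\sum\|Z_i\|$.

Let $n$ lie in block $k\ge3$. With probability at least $1-2/(k-1)$, its epoch and the preceding one are regular. All earlier irregular steps are then at least $(k-1)^2$ steps in the past, so
\[
B_n^{-1}\Sigma_nB_n^{-1}=I+O(16^{-(k-1)^2}),\qquad h_n=O(1/k).
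\]
This proves the two convergences in probability.

Let $n_k$ be the last time in block $k$, and let $\theta^*$ come from the $N\ge k^2$ probes of that block. The observations before the chosen epoch change the gain at $\theta^*$ by at most
\[
C4^{-s_0}\sum_{s\le s_0}\sqrt k\,4^s\le C\sqrt k .
\]
At most $2N/k^2$ steps follow the chosen epoch within the block, and they change the gain by at most $4N/k$. With probability tending to one,
\[
G_{n_k}(\theta^*)\ge\gamma_0N-C\sqrt k-4N/k .
\]
Hence $\sup_\Theta G_{n_k}\toP\infty$. By \eqref{eq:quad}, the supremum of $G_n$ over $\{|B_n\theta|\le R\}$ is $O_P(1)$ for every $R$. So $|B_{n_k}\hth_{n_k}|\toP\infty$.

\emph{Part (b).} For large $n$, put $N=\lfloor\log_{16}n\rfloor$ and $m=\lfloor\gamma_0N/4\rfloor$. Begin with $N$ probes at scale one. Follow them by $m$ rows $\sqrt{n/m}\,(1,0)$ and $m$ rows $\sqrt{n/m}\,(0,1)$, and set the remaining rows to zero. Then $\Sigma_n=nI+O(9^N)$ and $h_n\le C/\log n$. By \eqref{eq:Dq} and Lemma \ref{lem:fam}(iii), $A_n(u)\ge c(|u|^2\wedge\log n)$. As $|u|\le\sqrt{2n}$, this gives $A_n(u)\ge c\log|u|$ for $|u|\ge2$.

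With probability tending to one, $G_n(\theta^*)\ge\gamma_0N-2m\ge\gamma_0N/2$. For any $\theta=(\theta_1,\theta_2)^T$, put $\beta=\theta_2-\tau_N\theta_1$. Then $Z_{(j)}\theta=3^j\beta+\theta_1Z_{(j)}\theta^*$, and so
\[
G_n(\theta)\le C|\theta_1|N+\sup_{\beta\in\R}\sum_{j\le N}\{w(Y_j-3^j\beta)-w(Y_j)\}+\sup_{\theta'\in\Theta}\sum_{i>N}\{w(Y_i-Z_i\theta')-w(Y_i)\}.
\]
Both suprema involve non-random designs, so they are $O_P(1)$ by Lemma \ref{lem:fixed}. Comparing the two bounds shows that the first coordinate of every MDPDE is bounded away from zero with probability tending to one. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:pois}}

All bounds below are uniform over $\Theta$. The score is $(y-\theta\delta_i)/\theta$. The first two $\theta$-derivatives of $f_i^\alpha(y;\theta)$ are $O(\delta_i)$ at $y=0$, and $O(\delta_i^\alpha)$ uniformly in $y\ge1$. Subtracting the non-random function $f_i^\alpha(0;\theta)$ does not change a centered term. The first two derivatives of $V_i-EV_i$ are therefore bounded by
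\[
F_i=C\delta_i^\alpha(1\{Y_i\ge1\}+\delta_i),\qquad\text{with }\ EF_i^2\le C\delta_i^{1+2\alpha}.
\]
The values of $V_i'(\theta_0)$ at $Y_i=0$ and $Y_i=1$ differ by $(1+\alpha)(\theta_0^{\alpha-1}\delta_i^\alpha+\delta_i)(1+O(\delta_i))$. Since $P(Y_i=1)\sim\theta_0\delta_i$ and $P(Y_i\ge2)=O(\delta_i^2)$,
\begin{equation}\label{eq:pvar}
\Var V_i'(\theta_0)\sim(1+\alpha)^2\theta_0\delta_i(\theta_0^{\alpha-1}\delta_i^\alpha+\delta_i)^2,\qquad\text{so }\ \Omega_n^*\asymp\sum\delta_i^{1+2\alpha}.
\end{equation}

Next, $\frac{d}{d\theta}EV_i(\theta)=(1+\alpha)\int_{\theta_0}^\theta j_i(s,\theta)\,ds$, where
\begin{equation}\label{eq:pcurv}
j_i(s,\theta)=\sum_y\partial_sf_i(y;s)\,f_i^\alpha(y;\theta)\,\frac{y-\theta\delta_i}{\theta}=\delta_i^2+\theta^{\alpha-1}\delta_i^{1+\alpha}+O(\delta_i^{2+\alpha}).
\end{equation}
The two main terms come from $y=0$ and $y=1$, and the errors are summable in $i$. Hence $\Psi_n^*=(1+\alpha)\sum j_i(\theta_0,\theta_0)\asymp\sum\delta_i^{1+\alpha}\to\infty$. Since $\delta_i\sim1/(2\sqrt i)$, the stated orders of $B_n$ follow.

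We have $c_n\Psi_n^*=B_n^2$ and $c_n/B_n=(\Omega_n^*)^{-1/2}$. By \eqref{eq:pcurv}, $A_n(u)\to u^2/2$ locally uniformly, and $A_n(u)\ge cu^2$ on $U_n$ for large $n$. The summands of $S_n=(\Omega_n^*)^{-1/2}\sum V_i'(\theta_0)$ are centered, and $\Var S_n=1$. So (L2) holds with $J_n=1$. Further,
\[
L_{ni}(R)\le F_i(\Omega_n^*)^{-1/2},\qquad\ell_{ni}\le RB_n^{-1}F_i(\Omega_n^*)^{-1/2},\qquad\sup_{u\ne0}W_n(u)/u^2=O_P(1).
\]
These bounds give (G1), (L1) and (G2)(a). By Theorem \ref{thm:main}, $B_n(\hth_n-\theta_0)=-S_n+o_P(1)$.

The $V_i'(\theta_0)$ are independent and uniformly bounded. If $\alpha\le1/2$, then $\Omega_n^*\to\infty$ and Lindeberg's theorem applies. If $\alpha>1/2$, their variances are summable, so $S_n$ converges in $L^2$. The limit has a bounded nondegenerate convolution factor, coming from $V_1'(\theta_0)$. By Cram\'er's theorem it is not normal.

For $\alpha<1/2$, \eqref{eq:pvar} and \eqref{eq:pcurv} give $B_n^2\sim(1-2\alpha)(1-\alpha)^{-2}\sqrt n/\theta_0$. The MLE has asymptotic variance $\theta_0/\sqrt n$, which gives the efficiency. \hfill$\square$

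\section{Proofs of the Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:mart}}

For (i), apply Markov's inequality to $\sum_ib_i1\{\sum_{k\le i}E_{k-1}b_k\le s\}$, whose mean is at most $s$.

Part (ii) is due to \citet{BT}. The inequality $e^{z-z^2/2}\le1+z+z^2/2$ shows that $\exp\{\tau\sum\xi_i-\frac12\tau^2\sum(\xi_i^2+E_{i-1}\xi_i^2)\}$ has mean at most one. Take $\tau=\pm t/v$.

For (iii), multiply $\sum\xi_i(u)$ by the indicator of $\{\sum(L_i^2+E_{i-1}L_i^2)\le v\}$. By (ii), the resulting continuous process has sub-Gaussian increments for the metric $\sqrt v\,|u-u'|$. In this metric, the diameter and the entropy integral of $T$ are at most $C_p\delta\sqrt v$. The claim is now Dudley's tail bound \citep[Theorem 8.1.6]{Ver}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:var}}

Let $\phi(t)=t^{1+\alpha}-(1+1/\alpha)t^\alpha+1/\alpha$. Since $\phi'(t)=(1+\alpha)t^{\alpha-1}(t-1)$, this function is positive on $[0,\infty)$ except for a double zero at $1$. Checking the limits at $0$, $1$ and $\infty$ gives
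\[
(t^\alpha-1)^2\le C_\alpha(1\vee t)^\alpha\phi(t).
\]
Where $g>0$, put $t=f/g$ and multiply by $g^{1+2\alpha}$. The integrand of $d_\alpha(g,f)$ equals $g^{1+\alpha}\phi(f/g)$ there, and is nonnegative elsewhere. Integration completes the proof. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:fam}}

Write $f_\lambda=f(\cdot;\lambda)$. By (F1), $\lambda\mapsto f_\lambda$ is continuously differentiable in $L^1(\nu)$. Its derivative agrees almost everywhere with the pointwise derivative $\dot f$, and $\int\dot f\,d\nu=0$.

(i) For $a,b\ge0$,
\[
|a^{1+\alpha}-b^{1+\alpha}-(1+\alpha)b^\alpha(a-b)|\le(1+\alpha)|a^\alpha-b^\alpha|\,|a-b| .
\]
With (F2), this shows that $\int f_\lambda^{1+\alpha}d\nu$ has gradient $(1+\alpha)\int f^\alpha\dot f\,d\nu$. This gradient is continuous and depends only on $\eta\in\Xi$. Thus
\[
\psi=(1+\alpha)\int f^\alpha\dot f\,d\nu-(1+1/\alpha)\nabla_\lambda f^\alpha ,
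\]
and the claims about $\rho$ and $\psi$ follow. We also obtain $J=-\int\psi\dot f^Td\nu$.

The matrix $J$ is positive definite because the Fisher information is nonsingular. If $e^TKe=0$, then $e^T\psi=0$ almost everywhere, so $e^TJe=0$ and $e=0$. Both matrices are continuous functions of $\eta$ alone, and $\Xi$ is compact.

(ii) The family is compact in $L^1$, and hence tight. By (F2), $f_0^\alpha$ is Lipschitz in $(y,\eta)$. Each $f_0(\cdot;\eta)$ is therefore uniformly continuous and integrable, so it vanishes at infinity. Compactness of $\Xi$ makes this uniform in $\eta$.

(iii) The divergence equals $\int\{\rho(\cdot;\lambda+w)-\rho(\cdot;\lambda)\}f_\lambda\,d\nu$. By (i), its gradient in $w$ is
\[
\int\psi(\cdot;\lambda+w)(f_\lambda-f_{\lambda+w})\,d\nu=J(\lambda)w+o(|w|).
\]
The error is uniform by translation invariance and compactness of $\Xi$. Integrating along a segment gives the expansion, and hence the lower bound for small $w$.

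For $|w|$ in a compact subset of $(0,\infty)$, the bound follows from continuity and identifiability. As $|w|\to\infty$, (ii) gives $\int f_{\lambda+w}^\alpha f_\lambda\,d\nu\to0$ uniformly, while the other two terms of the divergence stay bounded away from zero. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:loc}}

Put $z_{ni}=Z_iB_n^{-1}$. By (T),
\[
\sum\|z_{ni}\|^2=O_P(1),\qquad\max_i\|z_{ni}\|^2\le h_n\|B_n^{-1}\Sigma_nB_n^{-1}\|\toP0 .
\]
Let $\omega$ be the modulus of continuity of $\psi$ in $\lambda$. Then $\ell_{ni}\le2\|z_{ni}\|\,\omega(R\|z_{ni}\|)$ and $L_{ni}(R)\le C\|z_{ni}\|$. This gives (L1), and (G1) with $\kappa=0$.

The vectors $s_{ni}=z_{ni}^T\psi(Y_i;\lambda_i)$ are conditionally centered and bounded by $C\|z_{ni}\|$. This gives the Lindeberg condition and, by Lemma \ref{lem:mart}(ii), $S_n=O_P(1)$. Finally,
\[
E_{i-1}r_{ni}(u)=d_\alpha\big(f(\cdot;\lambda_i),f(\cdot;\lambda_i+z_{ni}u)\big).
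\]
So (L2) follows from (T) and Lemma \ref{lem:fam}(i) and (iii). \hfill$\square$

\subsection{Proof of Lemma \ref{lem:fixed}}

Let $\xi_i(\theta)$ be the centered version of $V_i(\theta)-V_i(\theta_0)$. We first show that for every $\epsilon>0$,
\begin{equation}\label{eq:shell}
P\Big(\sup_{\theta\in\Theta:\,D_n(\theta)\le r}\Big|\sum_i\xi_i(\theta)\Big|>\epsilon r\Big)\le Ce^{-cr},\qquad r\ge1,
\end{equation}
with constants that do not depend on the design or on $\Theta$. It suffices to treat large $r$. By monotone convergence, it also suffices to take the supremum over a compact set $T\subseteq\{\theta\in\Theta:D_n(\theta)\le r\}$ containing $\theta_0$.

Choose $b_1,\dots,b_{p'}\in T-\theta_0$ that form a basis of the span of this set and maximize the absolute determinant within that span. This is a barycentric spanner \citep{AK}. By Cramer's rule, every $\theta\in T$ has the form $\theta_0+\sum_jt_jb_j$ with $|t_j|\le1$. Put $e_i^2=\sum_j|Z_ib_j|^2$. Then
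\[
\sum_i1\wedge e_i^2\le\sum_jD_n(\theta_0+b_j)\le pr .
\]

\emph{Indices with $e_i\le1$.} As a function of $(t_1,\dots,t_{p'})$, $\xi_i$ has Lipschitz constant at most $Ce_i$. The sum of $e_i^2$ over these indices is at most $pr$. By Lemma \ref{lem:mart}(iii), their contribution to \eqref{eq:shell} exceeds $\epsilon r/3$ with probability at most $e^{-cr}$.

\emph{Indices with $e_i>1$.} There are at most $pr$ of these. Fix $\gamma>0$, and let $\mu_i$ be the location component of $\lambda_i$. By Lemma \ref{lem:fam}(ii), choose $T_1$ and $T_2$ such that $P(|Y_i-\mu_i|>T_1)\le\gamma$, and $f_0^\alpha(y;\eta)\le\gamma$ whenever $|y|\ge T_2$. Let $T_3>T_1+T_2+\diam\Xi$ be a multiple of $\gamma$. Partition the space of differences $w=\lambda-\lambda_i$ into cells by cutting each coordinate at the multiples of $\gamma$ in $[-T_3,T_3]$.

Suppose that $w,w'$ lie in one cell and that $\lambda_i+w,\lambda_i+w'\in\Lambda$. Their $\eta$-components differ by at most $C\gamma$. Their location components either differ by at most $C\gamma$, or both have norm at least $T_3$. In either case,
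\[
|\rho(Y_i;\lambda_i+w)-\rho(Y_i;\lambda_i+w')|\le R_i:=C\gamma+C1\{|Y_i-\mu_i|>T_1\},
\]
where $C$ does not depend on $\gamma$. If $\mu$ is absent, the indicator is omitted. Fix $\gamma$ small in terms of $\epsilon$ and $p$. Hoeffding's inequality then gives $\sum(R_i+ER_i)\le\epsilon r/3$ with probability at least $1-e^{-cr}$, where the sum is over the present indices.

Call two parameters equivalent if, for each of these indices, they put $Z_i(\theta-\theta_0)$ in the same cell. The class of $\theta$ is determined by its membership in at most $Cr$ affine half-spaces of $\R^p$. By Sauer's lemma there are at most $(Cr+1)^p$ classes. Within a class, $\sum\xi_i$ varies by at most $\sum(R_i+ER_i)$. At a fixed representative of a class, Hoeffding's inequality gives $|\sum\xi_i|\le\epsilon r/3$ except with probability $2e^{-cr}$. A union bound completes the proof of \eqref{eq:shell}.

Now apply \eqref{eq:shell} with $\epsilon=c_0/4$ at the levels $2^jr$, $j\ge1$. With probability at least $1-Ce^{-cr}$,
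\[
\Big|\sum_i\xi_i(\theta)\Big|\le\tfrac12c_0\{D_n(\theta)\vee r\}\qquad\text{for all }\theta\in\Theta .
\]
By Lemma \ref{lem:fam}(iii), the mean of $n\{H_n(\theta)-H_n(\theta_0)\}$ is at least $c_0D_n(\theta)$. The lemma follows. \hfill$\square$

\end{document}
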